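# Sharp efficiency estimates for coordinate-free subgradient methods just below the large-scale range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for minimizing a Lipschitz convex function on $\mathbb R^N$ that handle subgradients only through linear combinations and inner products. The cost of such a method is the number of subgradient evaluations plus the number of bits of inner products and objective values that it reads. Let $1/\kappa$ be the relative accuracy. For large $N$ and $N^{1/2}\ln^2N\le\kappa\le N^{5/8}$, we show that the least cost is $\sqrt N\kappa$ up to logarithmic factors, among randomized methods that draw at most $N^{1/4}$ Gaussian vectors. The lower estimate allows unlimited storage and unlimited scalar computation. It rests on a bound for how quickly linear inequalities can reveal the Lanczos vectors of a random matrix. The upper estimate is attained by a conjugate subgradient method that stores four vectors.

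## 1 Introduction

We consider the problem of finding $x$ with

$$f(x)\le f^*+\epsilon,\qquad f^*=\min\{f(y):y\in\mathbb R^N\}, \tag{1.1}$$

where $f$ is convex, has Lipschitz constant $L_f$, and has a minimizer of norm at most $D$. At any $x$ we can compute $f(x)$ and one subgradient $g_f(x)$. We let $\kappa=DL_f/\epsilon$.

Polyak's subgradient projection algorithm [Pol69] needs $O(\kappa^2)$ iterations, each involving a few vector operations. This is optimal in the *large-scale range*, where $N$ is at least of order $\kappa^2$ [NeY79]. For smaller $N$, cutting plane methods [Vai96] need only $O(N\ln\kappa)$ iterations, but each of them handles about $N$ vectors.

Kiwiel [Kiw93] developed a family of intermediate methods, starting from the level method of [LNN95]. They keep a limited number of linearizations by selection, aggregation or orthogonalization, and they all have the estimate $O(\kappa^2)$. His aim was to exchange storage and work per iteration for speed, and he asked how few linearizations would suffice. We ask what such an exchange can achieve in the worst case once $N$ falls below $\kappa^2$.

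The methods of [Kiw93] are *coordinate-free*: they combine subgradients linearly, with coefficients computed from inner products and objective values. We charge such a method one unit per evaluation and one unit per bit of these scalars that it reads. Suppose $N$ is large and

$$N^{1/2}\ln^2N\le\kappa\le N^{5/8}. \tag{1.2}$$

Among randomized coordinate-free methods that draw at most $N^{1/4}$ Gaussian vectors, we show that the least cost lies between

$$c\sqrt N\kappa/\ln^2N\qquad\text{and}\qquad C\sqrt N\kappa\ln^3N. \tag{1.3}$$

The classical results place this cost between $N$ and $\kappa^2$, up to logarithms. Thus the truth is their geometric mean. Our main result is the lower estimate, which does not restrict storage. The upper estimate needs four stored vectors. Hence, in this setting, a large bundle may save evaluations, but it cannot save more than logarithmic factors of the total cost.

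Our hard objective is the maximal residual of an ill-conditioned linear system. One expects that solving it takes about $\kappa/\sqrt N$ successive matrix-vector products, each worth $N$ scalars. When the information consists of whole products, estimates of this type are known for deterministic methods [Nem92] and for randomized ones [SAR18, BHSW20]. Here, however, a method may change its query vector after every scalar. It also learns which residual is largest, and this is nonlinear information about a whole product. Theorem 4.2 handles both difficulties.

Several other lower estimates are related to ours. Kacham and Woodruff [KaW23] bound the number of rounds of linear measurements needed for matrix recovery. Woodworth and Srebro [WoS16] obtain a rate of the same form as (1.3) for sums of functions, with $N$ replaced by the number of terms, but in much higher dimension. The question of [WoS19] on methods with few bits of memory has led to superlinear estimates at high accuracy [MSSV22, BZJ23, ChP23, MNS26]. Those results cover methods that are not coordinate-free, but they limit memory and do not give a sharp dependence on $\kappa$. For feasibility problems with an iteration-dependent separation oracle, Blanchard [Bla24] has shown that the exponent 2 of $\kappa$ is essentially optimal with linear memory.

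The plan is as follows. In §2 we define the class of methods and state the results. Gaussian measures on polyhedra are studied in §3 and applied to Lanczos vectors in §4. The lower estimate is proved in §5. In §6 we describe a method that attains it, and §7 gives its efficiency. Open cases are listed in §8.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean inner products and norms. The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector, $\|y\|_2=(E|y|^2)^{1/2}$. We let $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In all proofs we scale the problem so that $D=L_f=1$ and $\epsilon=1/\kappa$.

## 2 Coordinate-free methods

**Definition 2.1.** A *coordinate-free method* keeps a list of vectors, which initially contains only $0$. It executes instructions of five kinds.

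(a) Append a linear combination of listed vectors.

(b) *Evaluation.* Submit a listed $x$ and append $g_f(x)$.

(c) *Test.* Choose $\theta\in\mathbb R$. Learn whether $\langle x,y\rangle\le\theta$ for two listed vectors, or whether $f(x)\le\theta$ for a submitted $x$.

(d) *Draw.* Append a standard Gaussian vector, independent of the past.

(e) Stop and output a listed vector.

Each instruction and its parameters may be any measurable function of the outcomes of earlier tests and of a random seed. The method has *budget* $(n_e,n_t,n_d)$ if it never makes more than $n_e$ evaluations, $n_t$ tests and $n_d$ draws. It *solves* (1.1) if its output satisfies (1.1) with probability at least $1/2$, for every admissible $f$ and $g_f$.

By bisection, a scalar can be read to $b$ bits with $b$ tests. Thus the class contains the subgradient, bundle, level, aggregate and conjugate subgradient methods started at $0$, when their inner products and objective values are computed to finite precision. Linear combinations and scalar computations are free. In particular, there is no charge for solving a projection subproblem once its Gram matrix has been read.

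**Theorem 2.2.** *There are absolute constants $c>0$ and $N_0$ with the following property. Suppose $N\ge N_0$ and* (1.2) *holds. If a coordinate-free method with $n_d\le N^{1/4}$ solves* (1.1), *then*

$$n_e\ln N+n_t\ge c\sqrt N\kappa/\ln N. \tag{2.1}$$

*This remains true if $f$ is known to be the maximum of $2N$ affine functions and to have $f^*=0$.*

**Theorem 2.3.** *If $\kappa\ge\max\{2,\sqrt N\}$, then* (1.1) *is solved by a coordinate-free method with*

$$n_e\le C\sqrt N\kappa\ln^2\kappa,\qquad n_t\le C\sqrt N\kappa\ln^3\kappa,\qquad n_d\le C\ln\kappa.$$

*It keeps four vectors, reads two inner products per evaluation, and does not use $f^*$.*

The next result is immediate from these two.

**Corollary 2.4.** *Suppose $N$ is large and* (1.2) *holds. Consider the coordinate-free methods that solve* (1.1) *with $n_d\le N^{1/4}$. Their least cost $n_e+n_t$ satisfies the bounds* (1.3). *If such a method reads at most $m\ge1$ scalars per evaluation, each to $O(\ln N)$ bits, then $n_e=\Omega(\sqrt N\kappa/(m\ln^2N))$.* □

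## 3 Gaussian measures on polyhedra

Take a Gaussian measure with identity covariance on a Euclidean affine space and condition it on a convex set of positive measure. We call the result a *truncated Gaussian*. Its conditional laws on parallel affine subspaces are again truncated Gaussians. We use the following known properties of such a measure $\nu$.

(G1) $\operatorname{Cov}\nu\preceq I$. Every 1-Lipschitz function $\varphi$ satisfies $E_\nu e^{u(\varphi-E_\nu\varphi)}\le e^{u^2/2}$ for all real $u$.

(G2) If $\nu(A)>0$, there is a coupling $(X,X')$ of $\nu$ and $\nu(\cdot\mid A)$ with $E|X-X'|^2\le2\ln(1/\nu(A))$.

(G3) A nonconstant affine function $s$ has a log-concave density under $\nu$. If $s\ge0$ almost surely, then $\operatorname{Var}_\nu s\le(E_\nu s)^2$.

Properties (G1) and (G2) follow from Gaussian concentration and Talagrand's inequality [Tal96], since $\nu$ is a 1-Lipschitz image of a Gaussian measure [Caf00]. The first part of (G3) is Prékopa's theorem, and the second is in [KPB61].

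For $s\ge0$ as in (G3), we define

$$\Gamma(\nu)=I-\operatorname{Cov}\nu,\qquad \sigma_\nu(s)=\lim_{u\downarrow0}\nu(s\le u)/u.$$

Thus $\Gamma$ is the variance removed by truncation, and $\sigma_\nu(s)$ is the density of $s$ at zero. If $\nu'$ is a conditional law of $\nu$ under which $s$ is still nonconstant, Fatou's lemma gives

$$E\sigma_{\nu'}(s)\le\sigma_\nu(s). \tag{3.1}$$

**Lemma 3.1.** (i) *Let $\nu$ be truncated to $\{s_i\ge0,\ i=1{:}m\}$, where the $s_i$ are affine and nonconstant. Then $\operatorname{tr}\Gamma(\nu)\le\sum_i\sigma_\nu(s_i)E_\nu s_i$. Equality holds if no inequality is redundant.*

(ii) *Partition the space into at most $e^\ell$ convex cells. Let $X$ be Gaussian with identity covariance, and let $\nu$ be its law given its cell. Then $E\operatorname{tr}\Gamma(\nu)\le2\ell$.*

**Proof.** (i) Apply the divergence theorem on the polyhedron to the field $x-E_\nu x$ multiplied by the density of $\nu$. The volume integral is $\operatorname{tr}\Gamma(\nu)$. A facet $\{s_i=0\}$ contributes $\sigma_\nu(s_i)E_\nu s_i$ to the boundary integral. Redundant inequalities add nonnegative terms to the sum.

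(ii) By the law of total variance, $E\operatorname{tr}\Gamma(\nu)=E|E_\nu X-EX|^2$. By (G2), this is at most twice the entropy of the partition. □

The next lemma says that little variance is removed in directions nearly parallel to all facets. Its treatment of distant facets follows Nazarov's bound on the Gaussian perimeter of a polyhedron; see [KOS08].

**Lemma 3.2.** *In the setting of Lemma* 3.1(i), *let $\omega=4+2\sqrt{\ln m}$. If $0\preceq A\preceq aI$, then*

$$\operatorname{tr}(A\Gamma(\nu))\le a+\omega\sum_i\sigma_\nu(s_i)\big(a\langle\nabla s_i,A\nabla s_i\rangle\big)^{1/2}. \tag{3.2}$$

**Proof.** (i) Let $s\ge0$ be affine with $|\nabla s|=1$, and let $\bar s$ be its mean under some truncated Gaussian. We claim that

$$\sigma(s)\bar s\le\omega\sigma(s)+1/m. \tag{3.3}$$

We may assume $\bar s>\omega\ge4$. Suppose the density of $s$ were nonincreasing on $[1,\infty)$. Then Chebyshev's inequality and (G1) would give

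$$3/4\le P(|s-\bar s|\le2)\le4P(s\le2)\le4e^{-2},$$

which is false. Being unimodal, the density is therefore nondecreasing on $(0,1)$. Hence $\sigma(s)\le P(s\le1)\le e^{-(\bar s-1)^2/2}$. It follows that $\sigma(s)\bar s\le e^{-(\bar s-1)^2/4}\le1/m$.

(ii) Let $\Pi$ be an orthogonal projector, and let $\nu'$ be the law of $X\sim\nu$ given $(I-\Pi)X$. Conditioning reduces variance on average, so $\operatorname{tr}(\Pi\Gamma(\nu))\le E\operatorname{tr}\Gamma(\nu')$. Apply Lemma 3.1(i) and (3.3) to $\nu'$, using the functions $s_i/|\Pi\nabla s_i|$ with $\Pi\nabla s_i\ne0$. With (3.1), this gives

$$\operatorname{tr}(\Pi\Gamma(\nu))\le1+\omega\sum_i\sigma_\nu(s_i)|\Pi\nabla s_i|.$$

(iii) Write $A=\int_0^a\Pi_u\,du$, where $\Pi_u$ projects onto the eigenvectors with eigenvalue greater than $u$. Integrate the last inequality over $u$ and use the Cauchy–Schwarz inequality. □

## 4 Learning the Lanczos vectors

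Let $\mathbb S$ be the space of symmetric $N\times N$ matrices with inner product $(N/2)\operatorname{tr}XY$. Thus $\|X\|_F^2=(2/N)|X|^2$. Let $Z$ be a standard Gaussian element of $\mathbb S$. Its off-diagonal entries have variance $1/N$.

Fix a unit vector $v^0$ and define the Lanczos vectors by

$$w^{j+1}=Q_jZv^j,\qquad v^{j+1}=w^{j+1}/|w^{j+1}|,$$

where $Q_j$ projects onto $\{v^0,\dots,v^j\}^\perp$. Let $\mathcal G_j$ be the $\sigma$-field generated by $Zv^0,\dots,Zv^{j-1}$. It determines $v^0,\dots,v^j$. Let

$$\mathbb S_j=\{X\in\mathbb S:Xv^i=0\text{ for }i<j\}.$$

By induction, the law of $Z$ given $\mathcal G_j$ is the standard Gaussian law on a translate of $\mathbb S_j$. In particular, $w^{j+1}$ has conditional mean $0$ and covariance $Q_j/N$. As in the usual tridiagonal model [DuE02], with $w^0=v^{-1}=0$,

$$Zv^j=|w^j|v^{j-1}+\alpha_jv^j+|w^{j+1}|v^{j+1},\qquad E\alpha_j^2=2/N, \tag{4.1}$$

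$$E|v^j-w^j|^2=E(1-|w^j|)^2\le3/N\qquad\text{for }1\le j\le\sqrt N. \tag{4.2}$$

**Definition 4.1.** A *polyhedral tree with $R$ rounds* is a sequence of finite partitions $\mathcal P_0=\{\mathbb S\},\mathcal P_1,\dots,\mathcal P_R$ of $\mathbb S$ with two properties. Each cell of $\mathcal P_t$ is a union of at most $e^{N/512}$ cells of $\mathcal P_{t+1}$. Each cell is an intersection of at most $N^4$ open or closed halfspaces. An *output* of the tree is a vector that depends only on the cell of $\mathcal P_R$ containing $Z$.

We shall show that a tree advances only a bounded number of Lanczos steps per round.

**Theorem 4.2.** *Let $N$ be large. Let $z$ be an output of a polyhedral tree with $R\ge1$ rounds, and suppose $|z|\le1$. Then*

$$E\langle z,v^j\rangle^2\le C\big(e^{-j/(32R)}+R^3\ln N/\sqrt N\big)\qquad\text{for }1\le j\le\sqrt N. \tag{4.3}$$

We need some notation for the proof. Let $T=2R$ and set $\mathcal P_t=\mathcal P_R$ for $R<t\le T$. Let $\mathcal F_t$ be generated by the cell of $\mathcal P_t$ containing $Z$. Fix $j$ with $1\le j\le\sqrt N$ and put

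$$\mu_t=E[w^j\mid\mathcal F_t,\mathcal G_{j-1}],\qquad a_j(t)=\|\mu_t\|_2^2.$$

Thus $a_j(t)$ measures how much of $w^j$ is known after $t$ rounds to an observer who is told the earlier Lanczos vectors. It is nondecreasing in $t$, with $a_j(0)=0$ and $a_j(T)\le1$.

Let $\nu_t$ be the law of $Z$ given $\mathcal F_t$ and $\mathcal G_j$, and let $M_t$ be its mean. It is a truncated Gaussian on a translate of $\mathbb S_j$. For $y\in\mathbb R^N$, let $A_y$ be the self-adjoint operator on $\mathbb S_j$ with $\langle X,A_yX\rangle=|Xy|^2$. Then

$$0\preceq A_y\preceq(2|y|^2/N)I,\qquad \operatorname{tr}A_y\le\tfrac{N-j+1}N|y|^2\le|y|^2.$$

We split $\operatorname{tr}A_y$ into the known and unknown parts of the variance of $Zy$:

$$K_t(y)=\operatorname{tr}(A_y\Gamma(\nu_t)),\qquad V_t(y)=E_{\nu_t}|(Z-M_t)y|^2=\operatorname{tr}A_y-K_t(y).$$

Both are nonnegative quadratic forms in $y$, and $K_0=0$. Hence $\|y\|_{K,t}=(EK_t(y))^{1/2}$ is a seminorm on random vectors, bounded by $\|y\|_2$. If $t\le t'$ and $y$ is determined by $\mathcal F_t$ and $\mathcal G_j$, the law of total variance gives

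$$\|(M_{t'}-M_t)y\|_2^2=E[V_t(y)-V_{t'}(y)]=E[K_{t'}(y)-K_t(y)]. \tag{4.4}$$

Finally, let $\eta^2=C_0R\ln N/\sqrt N$, where $C_0$ is a sufficiently large absolute constant.

The first lemma says that almost nothing is known about the action of $Z$ on the unknown part of $w^j$.

**Lemma 4.3.** *Let $y=E[w^j-\mu_t\mid\mathcal B]$, where $\mathcal B$ is any $\sigma$-field containing $\mathcal F_t$ and $\mathcal G_{j-1}$. Then $E|y|^4\le C$ and $\|y\|_{K,t}\le\eta$.*

**Proof.** (i) Let $\nu^-$ be the law of $Z$ given $\mathcal F_t$ and $\mathcal G_{j-1}$, and let $E^-$ and $P^-$ denote conditional expectation and probability. On a translate of $\mathbb S_{j-1}$, the map $Z\mapsto w^j$ is affine with Lipschitz constant $N^{-1/2}$. By (G1) and Jensen's inequality, every matrix $B$ determined by $\mathcal F_t$ and $\mathcal G_{j-1}$ satisfies

$$E^-|By|^2\le\|B\|_F^2/N,\qquad P^-\big(\sqrt N|By|>\|B\|_F+u\|B\|\big)\le e^{-u^2/2}\quad(u\ge0). \tag{4.5}$$

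Taking $B=I$ gives $E|y|^4\le C$ and $P(|y|>2)\le e^{-N/2}$.

(ii) Describe the support of $\nu^-$ by at most $N^4$ irredundant inequalities $s_i\ge0$, and let $\bar s_i=E^-s_i$. Let $\mathcal L$ be the intersection of $\mathbb S_j$ with the span of the eigenvectors of $\operatorname{Cov}\nu^-$ whose eigenvalues are at least $1/4$. Let $\Lambda$ project onto $\mathcal L$. Since $\mathbb S_j$ depends only on $v^0,\dots,v^{j-1}$, all these objects are determined by $\mathcal F_t$ and $\mathcal G_{j-1}$.

The matrices $B_i=\Lambda\nabla s_i$ satisfy, by (G3),

$$|B_i|\le2(\operatorname{Var}_{\nu^-}s_i)^{1/2}\le2\bar s_i. \tag{4.6}$$

Also $\dim(\mathbb S_j\ominus\mathcal L)\le\frac43\operatorname{tr}\Gamma(\nu^-)$. As $\mathcal P_t$ has at most $e^{RN/512}$ cells, Lemma 3.1 gives

$$E\dim(\mathbb S_j\ominus\mathcal L)\le RN,\qquad E\sum_i\sigma_{\nu^-}(s_i)\bar s_i\le RN. \tag{4.7}$$

(iii) On $\mathbb S_j$ we have $A_y\preceq2(I-\Lambda)A_y(I-\Lambda)+2\Lambda A_y\Lambda$. Use $\Gamma(\nu_t)\preceq I$ for the first term and Lemma 3.2 for the second. We obtain, simultaneously for all $y$,

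$$K_t(y)\le2\sum_B|By|^2+\frac{4|y|^2}N+C|y|\sqrt{\frac{\ln N}N}\sum_{i:B_i\ne0}\sigma_{\nu_t}(s_i)|B_iy|, \tag{4.8}$$

where $B$ runs over an orthonormal basis of $\mathbb S_j\ominus\mathcal L$. By (4.5) and (4.7), the first two terms have expectation at most $CR/N$.

Now use (4.5) with $u=4\sqrt{\ln N}$, together with (4.6). Outside an event of probability $2N^{-4}$, we have $|y|\le2$ and

$$|B_iy|\le C\bar s_i\sqrt{\ln N}/N\qquad\text{for all }i.$$

There the last term of (4.8) is at most $CN^{-3/2}\ln N\sum_{i:B_i\ne0}\sigma_{\nu_t}(s_i)\bar s_i$. By (3.1) and (4.7), its expectation is at most $CR\ln N/\sqrt N$. The exceptional event contributes at most $CN^{-2}$, because $K_t(y)\le|y|^2$ and $E|y|^4\le C$. □

Next, one round cannot reveal much of any product $Zy$.

**Lemma 4.4.** *With probability at least $1-e^{-N/512}$, we have $K_{t+1}(y)\le K_t(y)+|y|^2/4$ for all $y$.*

**Proof.** The law $\nu_{t+1}$ is $\nu_t$ conditioned on one of at most $e^{N/512}$ cells. With the stated probability, this cell has $\nu_t$-measure at least $e^{-N/256}$. Then (G2) gives a coupling $(X,X')$ of the two laws with

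$$E|(X-X')y|^2\le(2/N)(N/128)|y|^2=|y|^2/64.$$

Hence $V_t(y)^{1/2}\le V_{t+1}(y)^{1/2}+|y|/8$. Since $V_t(y)\le|y|^2$, we get $V_t(y)-V_{t+1}(y)\le|y|^2/4$. □

We may now show that knowledge of $w^{j+1}$ lags behind knowledge of $w^j$. Let $\Sigma_j=\sum_{t=0}^Ta_j(t)$.

**Lemma 4.5.** $a_j(T)\le16(\Sigma_j-\Sigma_{j+1})+CT^2\eta^2$.

**Proof.** Write $v=v^j$, $a_t=a_j(t)$, $\hat a_t=\|v\|_{K,t}^2$ and $\beta_t^2=EV_t(\mu_t)$. By (4.4),

$$a_{j+1}(t)=\|Q_j(M_t-M_0)v\|_2^2\le\hat a_t. \tag{4.9}$$

By Lemma 4.3 and (4.2), $\|v-\mu_t\|_{K,t}\le2\eta$. Also $\|\mu_t\|_{K,t}^2\le a_t-\beta_t^2$. Hence, with $\delta=4\eta\sqrt{a_T}+4\eta^2$,

$$L_t:=a_t-\hat a_t+\delta\ge\beta_t^2. \tag{4.10}$$

Let $d=\mu_{t+1}-\mu_t$, so that $\|d\|_2^2=a_{t+1}-a_t$. Lemma 4.3 applies to $d$ at time $t$. With Lemma 4.4 it yields

$$\|d\|_{K,t+1}^2\le\eta^2+\|d\|_2^2/4+Ce^{-N/1024}\le(\|d\|_2/2+2\eta)^2.$$

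Since $v-\mu_t=d+(v-\mu_{t+1})$, we get $\|v-\mu_t\|_{K,t+1}\le\|d\|_2/2+4\eta$. Now apply (4.4) to $v$, $\mu_t$ and $v-\mu_t$:

$$(\hat a_{t+1}-\hat a_t)^{1/2}=\|(M_{t+1}-M_t)v\|_2\le\beta_t+\|v-\mu_t\|_{K,t+1}\le\beta_t+\|d\|_2/2+4\eta.$$

Squaring and using (4.10), we have $\hat a_{t+1}-\hat a_t\le(a_{t+1}-a_t)/2+4L_t+64\eta^2$. On the other hand, $a_{t+1}-a_t=\hat a_{t+1}-\hat a_t+L_{t+1}-L_t$. Therefore

$$(a_{t+1}-a_t)/2\le3L_t+L_{t+1}+64\eta^2.$$

Sum over $t<T$ and use (4.9) to obtain

$$a_T\le8(\Sigma_j-\Sigma_{j+1})+16T\delta+128T\eta^2.$$

It remains to note that $64T\eta\sqrt{a_T}\le a_T/2+2048T^2\eta^2$. □

**Proof of Theorem 4.2.** Since $a_j(t)$ is nondecreasing, vanishes at $0$ and is constant for $t\ge R$, we have $Ra_j(T)\le\Sigma_j\le Ta_j(T)$. Lemma 4.5 then gives

$$\Sigma_{j+1}\le\big(1-\tfrac1{16T}\big)\Sigma_j+CT^2\eta^2.$$

As $\Sigma_1\le T$, it follows that $\Sigma_j\le Te^{-(j-1)/(16T)}+CT^3\eta^2$. Hence

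$$a_j(T)\le2e^{-(j-1)/(32R)}+CR^2\eta^2.$$

Write $v^j=\mu_T+(w^j-\mu_T)+(v^j-w^j)$. By (4.5) and (4.2), $E\langle z,v^j\rangle^2\le3(a_j(T)+4/N)$. This proves (4.3). □

## 5 The lower estimate

In this section (1.2) holds, $N$ is large, and $o(\cdot)$ refers to $N\to\infty$, uniformly in all other data. Put

$$q=\lfloor\kappa/(8\sqrt N)\rfloor,\qquad p=\lfloor N^{1/4}\rfloor,\qquad \zeta=2+q^{-2},\qquad b=v^0/(2\sqrt q).$$

Then $(\ln N)^2/9\le q\le N^{1/8}$.

Our objective will be the maximal residual of the system $G^{1/2}x=b$. We choose the random matrix $G$ so that inner products among its subgradients and the method's Gaussian vectors are all affine in $Z$.

Let $\mathcal U$ be the set of $N\times p$ matrices with $\|U\|\le1$ and $|U^Tv^0|\le N^{-1/4}$. Let $G_0=\zeta I-v^0(v^0)^T$. Draw $U\in\mathcal U$ independently of $Z$, with density proportional to

$$\exp\big(\tfrac N4\|UU^T\|_F^2-\tfrac N2\operatorname{tr}U^TG_0U\big),$$

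and set

$$G=G_0-UU^T-Z. \tag{5.1}$$

We call $G$ *good* if

$$G\succeq\frac{I}{2q^2},\qquad \langle v^0,G^{-1}v^0\rangle\le4q,\qquad \max_iG_{ii}\le4,\qquad \frac{\operatorname{tr}G^{-1}}N\le1-\frac1{4q}. \tag{5.2}$$

**Lemma 5.1.** *The matrix $G$ is good with probability $1-o(1)$. Given a good $G$, the law of $\sqrt NG^{1/2}U$ is within $o(1)$ in total variation of the law of a standard Gaussian $N\times p$ matrix.*

**Proof.** (i) Fix $U\in\mathcal U$. Let $S=UU^T+(1+1/(4q))v^0(v^0)^T$, and let $\Pi$ project onto its range. Since $N^{-1/4}=o(1/q)$, we have $\|S\|\le\theta:=1+1/(2q)$.

Let $\xi$ be a standard Gaussian vector. On the unit sphere, the increments of $\langle x,Zx\rangle$ have variance at most that of the increments of $2\langle\xi,x\rangle/\sqrt N$. The Sudakov–Fernique inequality [AdT07] therefore gives

$$E\lambda_{\max}(S+Z)\le E\max_{0\le u\le1}\Big[\theta(1-u^2)+\frac{2u|\xi|+2|\Pi\xi|}{\sqrt N}\Big]\le\theta+\frac1\theta+2\sqrt{\frac{p+1}N}.$$

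The right side is at most $2+1/(4q^2)+o(q^{-2})$, and $\lambda_{\max}$ has variance at most $2/N$. Hence, with probability $1-o(1)$,

$$G-v^0(v^0)^T/(4q)=\zeta I-S-Z\succeq I/(2q^2).$$

This implies the first two relations of (5.2). The third holds with probability $1-o(1)$ because $G_{ii}\le3+|Z_{ii}|$.

(ii) With probability $1-o(1)$, the eigenvalue distribution function of $Z$ is uniformly within $N^{-1/2}$ of that of the semicircle law on $[-2,2]$ [EYY12]. Passing from $Z$ to $\zeta I-G$ changes it by at most $(p+1)/N$, by interlacing. The function $1/(\zeta-\lambda)$ is monotone and at most $2q^2$ for $\lambda\le2+1/(2q^2)$. Hence

$$\frac{\operatorname{tr}G^{-1}}N\le\frac{\zeta-\sqrt{\zeta^2-4}}2+\frac{Cq^2}{\sqrt N}\le1-\frac1{2q}+o(1/q),$$

which gives the last relation.

(iii) Substituting (5.1) into the density of $Z$, we find that $(G,U)$ has density proportional to

$$\exp\big(-\tfrac N4\|G_0-G\|_F^2-\tfrac N2\operatorname{tr}U^TGU\big),\qquad U\in\mathcal U.$$

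Given a good $G$, therefore, $U$ has the law of $U'=G^{-1/2}\Xi/\sqrt N$ conditioned on $U'\in\mathcal U$, where $\Xi$ is standard Gaussian. It suffices to show that $P(U'\in\mathcal U)=1-o(1)$.

By (5.2), $E|U'^Tv^0|^2\le4qp/N=o(N^{-1/2})$. Chevet's inequality $E\|B\Xi\|\le\|B\|_F+\sqrt p\|B\|$ [LeT91] gives

$$E\|U'\|\le1-1/(8q)+q\sqrt{2p/N}=1-1/(8q)+o(1/q).$$

The variance of $\|U'\|$ is at most $2q^2/N=o(q^{-2})$. The claim follows. □

**Lemma 5.2.** *Let $J=\lfloor q/200\rfloor$ and $R=\lfloor J/(32\ln N)\rfloor$. Fix $U\in\mathcal U$, and let $z$ be an output of a polyhedral tree with $R$ rounds. Then*

$$P\big(|z|\le2q,\ |Gz-b|\le1/(4q)\big)=o(1). \tag{5.3}$$

**Proof.** Replace $z$ by $0$ whenever $|z|>2q$. Note that $R\ge1$ and $R^3\ln N/\sqrt N\le1/(q\ln^2N)$. By Theorem 4.2,

$$E\langle z,v^j\rangle^2=o(q)\qquad\text{for }j=J,2J. \tag{5.4}$$

We test the residual against

$$\psi=\sum_{i=0}^{2J-1}\min\{1,2-i/J\}\,v^i,\qquad |\psi|^2\le2J\le q/100.$$

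By (4.1) and (5.1),

$$G\psi=q^{-2}\psi+(v^J-v^{2J})/J+r,$$

where $r$ collects $-UU^T\psi$ and the terms containing $\alpha_i$ or $|w^i|-1$. The latter terms have mean square at most $CJ/N$. By rotation invariance, the direction of $\psi-v^0$ is uniform in $\{v^0\}^\perp$. Hence

$$E|UU^T\psi|^2\le2N^{-1/2}+4Jp/(N-1).$$

Thus $E|r|^2\le CN^{-1/2}$.

On the event in (5.3),

$$\frac1{2\sqrt q}=\langle b,\psi\rangle=\langle z,G\psi\rangle-\langle Gz-b,\psi\rangle\le\frac{0.225}{\sqrt q}+\frac{|\langle z,v^J-v^{2J}\rangle|}J+2q|r|.$$

The last two terms have expectation $o(q^{-1/2})$, by (5.4) and $q\le N^{1/8}$. Markov's inequality gives (5.3). □

**Proof of Theorem 2.2.** For a good $G$, let

$$f_G(x)=\tfrac12\max_{i=1:N}|(G^{1/2}x-b)_i|.$$

By (5.2), $f_G$ is 1-Lipschitz and vanishes at $G^{-1/2}b$, whose norm is at most $1$. Let $g_f$ be the gradient of the first maximal one among its $2N$ affine pieces.

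Run the method on $f_G$, supplying the columns of $\sqrt NG^{1/2}U$ in place of its draws. By Lemma 5.1, with probability at least $1/2-o(1)$ the matrix $G$ is good and the output $x$ satisfies $f_G(x)\le\epsilon$. Write $x=G^{1/2}z$. On this event,

$$|Gz-b|\le2\epsilon\sqrt N\le1/(4q),\qquad |z|\le|G^{-1}b|+2q^2|Gz-b|\le\sqrt2q+q/2\le2q. \tag{5.5}$$

Now fix $U$ and the seed. Record the outcome of every test and the piece selected at every evaluation. Each listed vector is $G^{1/2}y$ for a vector $y$ determined by this record. Indeed, a draw corresponds to a column of $\sqrt NU$, and a subgradient to a coordinate vector multiplied by $\pm1/2$.

A test compares $\langle y,Gy'\rangle$ or $\pm(Gy-b)_i/2$ with a known number, so its outcome is one linear inequality in $Z$. An evaluation has $2N$ outcomes, each given by fewer than $2N$ linear inequalities in $Z$. These rules define a tree on all of $\mathbb S$, whether or not $G$ is good. We let its output be the vector $z$, or $0$ if the method does not stop.

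Give each evaluation the weight $\ln(2N)$ and each test the weight $\ln2$. Suppose that

$$n_e\ln(2N)+n_t\ln2\le RN/1024. \tag{5.6}$$

End a round as soon as its weight reaches $N/1024$. Then there are at most $R$ rounds. Each has weight at most $N/512$, and hence at most $e^{N/512}$ outcomes. Every cell is given by at most $2N^2R\le N^4$ inequalities. Lemma 5.2 applies, and averaging over $U$ and the seed shows that (5.5) has probability $o(1)$. This is a contradiction.

Hence (5.6) fails. Since $R\ge c\kappa/(\sqrt N\ln N)$, we obtain (2.1). □

**Remark 5.3.** The function $f_G$ is the maximal residual of a consistent system of $2N$ linear inequalities. Thus Theorem 2.2 also applies to coordinate-free relaxation methods with maximal residual control, including versions with simultaneous projections or orthogonal surrogates as in [Kiw93, §13].

## 6 A conjugate subgradient method

We now suppose $\kappa\ge\max\{2,\sqrt N\}$. Let $F=f+\epsilon|\cdot|^2/2$, with minimizer $\hat x$ and minimum $F^*$. Then

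$$|\hat x|\le1,\qquad F(0)-F^*\le1,\qquad F(x)-F^*\ge\epsilon|x-\hat x|^2/2.$$

Any $x$ with $F(x)-F^*\le\epsilon/2$ satisfies (1.1).

As in [CFM75] and [Kiw93, §14], each new direction combines the previous direction with the current subgradient. The coefficient and the stepsize are random, and are chosen so that a Gibbs density is nearly preserved. This device comes from piecewise deterministic Monte Carlo methods [BVD18, MRZ23], whose accelerated mixing for convex potentials was shown in [LuW22]. Hamiltonian descent with random times is studied for smooth objectives in [FuW25].

Let $\tau=C_1\ln\kappa$, where $C_1$ is a sufficiently large absolute constant, and let $n=\lceil700\sqrt N\kappa\tau\rceil$.

**Algorithm 6.1.**

*Step 0 (Initialization).* Set $\bar x=0$ and $\Delta=1$.

*Step 1 (New group).* If $\Delta\le\epsilon/2$, output $\bar x$ and stop. Otherwise draw standard Gaussian vectors $\xi$ and $d^0$. Set $h=\Delta/(9N\tau^{3/2})$, $x^1=\bar x+h\xi$ and $k=1$.

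*Step 2 (Evaluation).* Set $g^k=(g_f(x^k)+\epsilon x^k)/(9\sqrt\tau)$, $s=\langle g^k,d^{k-1}\rangle$ and $\gamma=|g^k|^2$.

*Step 3 (Reflection).* Choose $\theta$ uniformly in $[1/2,1]$. Set $\lambda'=(2s-1/2)/\gamma$ if $s>\theta$, and $\lambda'=0$ otherwise. Set $s'=s-\lambda'\gamma$, so that $s'\le1$.

*Step 4 (Direction).* Choose $e_k$ exponential with mean $1$. Let $\lambda''\ge0$ solve $(1-s')\lambda''+\gamma(\lambda'')^2/2=e_k$. Set $\lambda_k=\lambda'+\lambda''$ and $d^k=d^{k-1}-\lambda_kg^k$.

*Step 5 (Move).* Choose $t_k$ exponential with mean $1$ and set $x^{k+1}=x^k+ht_kd^k$. If $k<n$, increase $k$ by 1 and go to Step 2.

*Step 6 (Averaging).* Set $\bar x=\sum_{k=1}^n(\lambda_k+2t_k)x^k\big/\sum_{k=1}^n(\lambda_k+2t_k)$. Replace $\Delta$ by $0.9\Delta$ and go to Step 1.

All random choices are independent. Only $x^k$, $d^k$, $g^k$ and the running sum for Step 6 need be stored. There are $O(\ln\kappa)$ groups.

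## 7 Efficiency

We first assume that $s$ and $\gamma$ are known exactly. Fix a group that starts with $F(\bar x)-F^*\le\Delta$. Define

$$\phi=N\tau(F-F^*)/\Delta,\qquad H(x,d)=\phi(x)+|d|^2/2,\qquad \bar H=1.2N\tau.$$

The vector $g(x)$ of Step 2 belongs to $h\,\partial\phi(x)$. We write $s(x,d)=\langle g(x),d\rangle$.

The set $\Omega=\{F-F^*\le2\Delta\}$ lies within distance $2\sqrt{\Delta/\epsilon}$ of $\hat x$. Subgradients of $F$ on $\Omega$ therefore have norm at most $1+\epsilon+2\sqrt\epsilon\le3$, and $|g|^2\le1/(9\tau)$ there.

Let $\mathcal E_0$ be the event that $|\xi|^2$ and $|d^0|^2$ are at most $N\tau/50$. Let

$$\mathcal E_k=\mathcal E_{k-1}\cap\{H(x^k,d^k)\le\bar H,\ t_k\le\tau\}.$$

On $\mathcal E_0$ we have $|x^1-\bar x|\le\Delta/100$, so $H(x^1,d^0)\le1.05N\tau$. On $\mathcal E_k$ with $k\ge1$ we have $F(x^k)-F^*\le1.2\Delta$ and $|x^{k+1}-x^k|\le\Delta/5$. In both cases $x^{k+1}\in\Omega$ on $\mathcal E_k$.

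**Lemma 7.1.** $P(\mathcal E_n)\ge1-Cne^{-\tau/200}$.

**Proof.** We take densities with respect to $h^{-N}dx\,dd$. Let $A_k=e^{1.05N\tau}(1+e^{-\tau})^{k-1}$. We claim that the laws of $(x^k,d^{k-1})$ and $(x^k,d^k)$, restricted to $\mathcal E_{k-1}$, have densities at most

$$A_ke^{-H+\tau(s-1)_+}\qquad\text{and}\qquad A_{k+1}(1-s)_+e^{-H}, \tag{7.1}$$

respectively. The first bound holds for $k=1$, since the initial density is at most $1$. We follow one iteration.

(i) For fixed $x\in\Omega$, the reflection $d\mapsto d-\lambda'g$ preserves volume. It occurs only if $s>1/2$, and it lowers $H$ by $\lambda'/4\ge s/(4\gamma)\ge2\tau s$. Since $\tau(s-1)_+-2\tau s\le-\tau$, the reflected part has density at most $A_ke^{-\tau}e^{-H}$. The unreflected part has $s\le1$. After Step 3 the density is thus at most $A_{k+1}e^{-H}$, and is supported on $\{s\le1\}$.

(ii) Starting from such a pair $(x,d)$, the variable $\lambda''$ has density

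$$(1-s(x,d'))\exp\big(-\lambda-|d'|^2/2+|d|^2/2\big),\qquad d'=d-\lambda g,$$

at $\lambda\ge0$. Integrating over $\lambda$ with $d'$ fixed gives the second bound of (7.1).

(iii) Fix the pair $(x,d)$ reached in Step 5, and let $s_u=s(x-hud,d)$. By convexity, $s_u\le s_0$ for $u\ge0$, and $\phi(x)-\phi(x-htd)=\int_0^ts_u\,du$. The new density on $\mathcal E_k$ is therefore at most

$$A_{k+1}e^{-H(x,d)}\int_0^\tau(1-s_t)_+\exp\Big(-\int_0^t(1-s_u)\,du\Big)dt.$$

Write $1-s_u=(1-s_u)_+-(s_u-1)_+$. The integral is then at most $e^{\tau(s_0-1)_+}$. This completes the induction.

Where $H>\bar H$, we have $e^{-H}\le e^{-0.95\bar H}e^{-|d|^2/40}$. Also $ne^{-\tau}\le1$. By (7.1), the probability that $\mathcal E_{k-1}$ holds and $H(x^k,d^k)>\bar H$ is at most

$$A_{k+1}e^{-1.14N\tau}h^{-N}\operatorname{vol}(\Omega)\int(1+|d|)e^{-|d|^2/40}dd\le\big(C\tau^{3/2}\kappa^3e^{-0.09\tau}\big)^N\le e^{-\tau/20}.$$

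Finally, $P(t_k>\tau)=e^{-\tau}$, and $\mathcal E_0$ fails with probability at most $2(\sqrt2e^{-\tau/200})^N$. Add these bounds. □

**Lemma 7.2.** *Suppose $\mathcal E_n$ holds, and both $\sum_ke_k$ and $\sum_kt_k$ lie in $[0.99n,1.01n]$. Then Step* 6 *gives $F(\bar x)-F^*\le0.9\Delta$.*

**Proof.** Steps 3 and 4 change $|d|^2/2$ by $-\lambda'/4+e_k-\lambda''\ge e_k-\lambda_k$. Hence

$$\sum_k\lambda_k\ge\sum_ke_k-\bar H\ge0.98n.$$

Let $\Phi_k=\langle d^{k-1},x^k-\hat x\rangle/h$. By the subgradient inequality,

$$\Phi_{k+1}-\Phi_k=-\lambda_k\langle g^k,x^k-\hat x\rangle/h+t_k|d^k|^2\le-\lambda_k\phi(x^k)+2t_k(\bar H-\phi(x^k)).$$

If $H(x,d)\le\bar H$, then $|d|^2\le2.4N\tau$ and $|x-\hat x|^2\le2.4\Delta/\epsilon$. As $\Delta>\epsilon/2$, this gives $|\langle d,x-\hat x\rangle|/h\le0.05nN\tau$. Since $\Phi_{n+1}\ge\langle d^n,x^n-\hat x\rangle/h$, summation yields

$$\sum_k(\lambda_k+2t_k)\phi(x^k)\le2\bar H\sum_kt_k+0.1nN\tau\le2.53nN\tau.$$

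The weights sum to at least $2.96n$. By convexity, $\phi(\bar x)\le0.9N\tau$. □

**Proof of Theorem 2.3.** The two sums in Lemma 7.2 leave their interval with probability $O(1/n)$, by Chebyshev's inequality. For large $C_1$, Lemmas 7.1 and 7.2 show that with probability at least $3/4$ their events hold in every group. The output then satisfies (1.1).

It remains to replace $s$ and $\gamma$ by approximations with error at most $\delta$, rounding $\gamma$ strictly upward. These numbers affect the iteration only through the law of $\lambda_k$. Let $\rho=\sqrt{2\bar H}$. On $\mathcal E_{k-1}$ we have $\gamma\le1$ and $|s|\le\rho\sqrt\gamma$. Hence either $s\le1/2$ or $\gamma\ge1/(4\rho^2)$. We bound the change of this law in total variation.

(i) The decision in Step 3 changes with probability at most $2\delta$.

(ii) The variable $\lambda''$ is the first point of a Poisson process with intensity $1-s'+\gamma\lambda$. By the above alternative, $E(\lambda'')^2\le8\rho^2$. Given the decision, the intensity changes by at most $\delta(1+\lambda)$. The law of $\lambda''$ therefore changes by at most $C\rho^2\delta$.

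(iii) In a reflection, $\lambda'$ changes by at most $C\rho^5\delta$. The density of $\lambda''$ is unimodal and at most $C\rho$, so this shift changes the law by at most $C\rho^6\delta$.

Since $\rho$ and the number of iterations are bounded by powers of $\kappa$, we may take $\delta=\kappa^{-C}$ so that these errors sum to at most $1/4$. Couple the exact and approximate methods step by step. The approximate method then succeeds with probability at least $1/2$.

Bisection on $[-\rho,\rho]$ and $[0,1]$ finds the approximations with $O(\ln\kappa)$ tests. There are $O(\ln\kappa)$ groups, each with $n$ evaluations and two draws. This gives the stated budget. □

## 8 Conclusions

In the range (1.2) we have determined, up to logarithmic factors, the cost of coordinate-free methods that draw at most $N^{1/4}$ Gaussian vectors. The estimate $O(\kappa^2)$ is not optimal there, even with bounded storage. Beyond the improvement to $\sqrt N\kappa$, evaluations can be saved only by reading proportionally more scalars per evaluation.

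We have not settled the other cases. The lower estimate does not cover methods that inspect coordinates, draw many random vectors, or read real numbers exactly at unit cost. For $\kappa>N^{5/8}$ it gives only the bound obtained at $\kappa=N^{5/8}$. This limit comes from the second term of (4.3). We expect that $\sqrt N\kappa$ remains the correct order until it reaches the cost of cutting plane methods, near $\kappa=N^{3/2}$, but we have no proof.

## References

[AdT07] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, New York, 2007.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, Proc. COLT, 2020.

[Bla24] M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, arXiv:2404.06720, 2024.

[BVD18] A. Bouchard-Côté, S. J. Vollmer and A. Doucet, *The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method*, J. Amer. Statist. Assoc. **113** (2018) 855–867.

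[BZJ23] M. Blanchard, J. Zhang and P. Jaillet, *Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal*, arXiv:2302.04963, 2023.

[Caf00] L. A. Caffarelli, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Comm. Math. Phys. **214** (2000) 547–563.

[CFM75] P. M. Camerini, L. Fratta and F. Maffioli, *On improving relaxation methods by modified gradient techniques*, Math. Programming Stud. **3** (1975) 26–34.

[ChP23] X. Chen and B. Peng, *Memory-query tradeoffs for randomized convex optimization*, arXiv:2306.12534, 2023.

[DuE02] I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. **43** (2002) 5830–5847.

[EYY12] L. Erdős, H.-T. Yau and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. **229** (2012) 1435–1515.

[FuW25] Q. Fu and A. Wibisono, *Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time*, preprint, 2025.

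[KaW23] P. Kacham and D. P. Woodruff, *Lower bounds on adaptive sensing for matrix recovery*, Proc. NeurIPS, 2023.

[Kiw93] K. C. Kiwiel, *The efficiency of subgradient projection methods for convex nondifferentiable optimization*, Research Report 1845, INRIA, Rocquencourt, 1993.

[KOS08] A. R. Klivans, R. O'Donnell and R. A. Servedio, *Learning geometric concepts via Gaussian surface area*, Proc. FOCS, 2008.

[KPB61] S. Karlin, F. Proschan and R. E. Barlow, *Moment inequalities of Pólya frequency functions*, Pacific J. Math. **11** (1961) 1023–1033.

[LeT91] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[LNN95] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, *New variants of bundle methods*, Math. Programming **69** (1995) 111–147.

[LuW22] J. Lu and L. Wang, *On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms*, Ann. Appl. Probab. **32** (2022) 1333–1361.

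[MNS26] M. Menart, A. Nikolov and O. Shamir, *Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory*, arXiv:2607.24827, 2026.

[MRZ23] P. Monmarché, M. Rousset and P.-A. Zitt, *Exact targeting of Gibbs distributions using velocity-jump processes*, Stoch. Partial Differ. Equ. Anal. Comput. **11** (2023).

[MSSV22] A. Marsden, V. Sharan, A. Sidford and G. Valiant, *Efficient convex optimization requires superlinear memory*, arXiv:2203.15260, 2022.

[Nem92] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity **8** (1992) 153–175.

[NeY79] A. S. Nemirovskii and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Nauka, Moscow, 1979. English transl., Wiley, New York, 1983.

[Pol69] B. T. Polyak, *Minimization of unsmooth functionals*, U.S.S.R. Comput. Math. and Math. Phys. **9** (1969) 14–29.

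[SAR18] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. STOC, 2018.

[Tal96] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. **6** (1996) 587–600.

[Vai96] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Programming **73** (1996) 291–341.

[WoS16] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Proc. NeurIPS, 2016.

[WoS19] B. Woodworth and N. Srebro, *Open problem: the oracle complexity of convex optimization with limited memory*, Proc. COLT, 2019.
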